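\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\val}{\textnormal{val}}
\newcommand{\Regret}{\textnormal{Regret}}
\newcommand{\Util}{\textnormal{Util}}
\newcommand{\algo}{\textnormal{\textsc{Detective}}\xspace}
\newcommand{\counts}{\textnormal{\textsc{Counts}}\xspace}
\newcommand{\opt}{\textnormal{\textsc{Opt}}\xspace}
\newcommand{\topx}{\textnormal{\textsc{TopX}}\xspace}
\newcommand{\generalalgo}{\textnormal{\textsc{Algo}}\xspace}

\title{Detecting Fake News from Crowd Signals:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tschiatschek et al.\ proposed \algo, a posterior sampling algorithm that chooses news for fact-checking while it learns how reliably users flag. Their main theorem bounds its expected regret by $\mathcal{O}(C\sqrt{M'T\log(CM'T)})$, for $C$ states, $M'$ possible selections and $T$ epochs. We give a direct proof in three short steps, using Jensen's inequality and two elementary bounds on the exponential function. It involves no confidence sets, no information theory and no potential function, and it gives the stronger bound $\sqrt{2CM'T\log M'}$. As in the original derivation, the algorithm must sample from the posterior given its history. The original paper also prints an update formula that ignores unverified news. We show that the theorem is false for that formula, even with uniform priors.
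\end{abstract}

\section{Introduction}

A social network can afford to have only a few stories checked by experts each day. Flags raised by users suggest which stories to check, but users differ in reliability, and this has to be learned along the way. Tschiatschek, Singla, Gomez Rodriguez, Merchant and Krause~\cite{source} address the problem with posterior sampling~\cite{thompson}. Their algorithm \algo draws the users' parameters from the posterior and then selects news as though the draw were correct.

\medskip\noindent{\bfseries The known guarantee.}
Theorem~1 of~\cite{source} compares \algo with an algorithm that knows the parameters. Its proof is a sketch, which casts the problem as a Markov decision process of horizon one and invokes the regret theorem of Osband, Russo and Van Roy~\cite{osband}. The work is done inside that theorem, by confidence sets, a concentration lemma from~\cite{jaksch}, and a summation of confidence widths.

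\medskip\noindent{\bfseries A direct route.}
There are finitely many policies, say $N$, that the algorithm might follow. We give each a random score whose exponential has mean at most one. The score of the optimal policy then has mean at most $\log N$. Up to scaling and a second-order term, that mean is at least the regret.

\subsection{Our Contributions}
\begin{itemize}
\item We prove the regret bound from first principles, for every prior and every spreading process, and improve it by a factor of $\sqrt{C}$ (Theorem~\ref{thm:main}). The proof never examines how the posterior changes from one epoch to the next.
\item We settle which posterior the theorem can refer to. The result of~\cite{osband} concerns the posterior given the history, and so does ours. The count-based formula in Section~4.2 of~\cite{source} is a different distribution, and it can incur linear regret (Proposition~\ref{prop:counts}).
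\item As a by-product, the dependence on $C$ can be made logarithmic, at the price of a factor $\sqrt{|U|}$, where $U$ is the set of users (Corollary~\ref{cor:log}).
\end{itemize}

\section{Related Work}

\noindent{\bfseries Closest results.}
Zimmert and Lattimore~\cite{zimmert}, building on Lattimore and Szepesv\'ari~\cite{lattimore}, analyze posterior sampling with importance-weighted losses. For $K$ arms they obtain $\sqrt{2KT\log K}$ from the entropy potential, while the square-root potential of~\cite{lattimore} removes the logarithm. We take the use of importance weights from them, and our argument can be viewed as a dual form of their entropy argument. It differs in three ways:
(1) they compare consecutive posteriors through a Bregman divergence and telescope a convex potential, whereas we multiply factors of mean at most one;
(2) they bound each round through an auxiliary mirror descent step and a stability estimate, whereas we use one scalar inequality; and
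(3) we allow states whose distribution depends on the unknown parameters, as that of the flags does.

\medskip\noindent{\bfseries Other analyses of posterior sampling.}
One family of proofs uses confidence bounds~\cite{osband,rvr14,goo}. Another relates regret to information gain, using Cauchy--Schwarz, Pinsker-type inequalities and the chain rule~\cite{rvr16,neu,foster}. That route also gives bounds in terms of the number of policies (see the discussion in~\cite{neu}), so it is the proof, and not this form of bound, that we offer as new. Approximate posteriors are known to be able to cause linear regret~\cite{phan}.

\medskip\noindent{\bfseries Tools that we borrow.}
The loss estimates and their second-order bound come from the analysis of Exp4~\cite{auer}. Bounding a randomly selected variable by a sum of exponential moments is the standard proof of the maximal inequality~\cite{blm}. Russo and Zou~\cite{russozou} bound the bias of adaptively selected statistics in a related way, and Zhang~\cite{zhang} uses exponential moments to analyze a modified form of posterior sampling.

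\section{The Model}

We work in the setting for which the theorem of~\cite{source} is stated. In each epoch $t=1,\dots,T$, each of $M$ sources produces one news item, and an item is worth blocking only in its own epoch.

\subsection{News and Flags}
Item $i$ has a hidden label $y_t(i)\in\{f,\bar f\}$, and it is fake ($f$) with probability $\omega$. A user $u\in U$ who sees it flags it with probability $\theta_{u,f}$ if it is fake, and with probability $1-\theta_{u,\bar f}$ otherwise, independently of other users. The vector $\theta\in[0,1]^{2|U|}$ of these parameters is drawn once from a known prior.

The \emph{state} $x_t$ records how the $M$ items spread and who flagged them. It includes the value $\val_t(i)\ge 0$, the number of exposures prevented by blocking item $i$. There are $C$ possible states.

\subsection{Objective: Regret}
After seeing $x_t$, an algorithm selects a set $S_t$ of $k$ items and learns their labels. There are $M'=\binom{M}{k}$ such sets. The utility of a set $S$ is
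\[
r_t(S)=\sum_{i\in S}\one_{\{y_t(i)=f\}}\,\val_t(i)\in[0,B].
\]
The scale $B$ is left implicit in~\cite{source}, and the theorem of~\cite{osband} takes $B=1$. With \opt as defined below, the expected regret is
\[
\E[\Regret(T,\generalalgo)]=\sum_{t=1}^T\E\big[r_t(S_t^*)-r_t(S_t)\big],
\]
where \opt selects $S_t^*$ and \generalalgo selects $S_t$. The expectation includes the draw of $\theta$.

\section{Our Methodology}

\subsection{Selecting News: Given Parameters}
For a parameter vector $\vartheta$, let $L_\vartheta(i\mid y)$ be the likelihood of the flags and non-flags on item $i$ if its label is $y$. The rule $\topx(\vartheta,x)$ returns the $k$ items for which
\begin{equation}\label{eq:index}
\frac{\val(i)\,\omega L_\vartheta(i\mid f)}{\omega L_\vartheta(i\mid f)+(1-\omega)L_\vartheta(i\mid\bar f)}
\end{equation}
is largest in state $x$. Ties are broken in a fixed order, and $0/0$ is read as $0$.

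A \emph{policy} is a map from states to sets of $k$ items. Let $\Sigma$ be the set of policies of the form $\topx(\vartheta,\cdot)$, so that
\[
N:=|\Sigma|\le (M')^{C}.
\]
The benchmark \opt follows the policy $\sigma^*=\topx(\theta,\cdot)$, that is, $S_t^*=\sigma^*(x_t)$.

\subsection{Selecting News: Learned Parameters}
Let $\hist_t$ be the history of everything observed before epoch $t$. Using fresh randomness, \algo draws $\theta_t$ from the conditional distribution of $\theta$ given $\hist_t$, and selects $S_t=\topx(\theta_t,x_t)$. This is the algorithm of~\cite{osband} to which the proof in~\cite{source} appeals. Write
\[
\pi_t(\sigma)=P(\sigma^*=\sigma\mid\hist_t),
\qquad
p_t(S)=\sum_{\sigma\in\Sigma:\ \sigma(x_t)=S}\pi_t(\sigma).
\]
The definition of the algorithm gives
\begin{equation}\label{eq:match}
P(S_t=S\mid\hist_t,\theta,x_t,y_t)=p_t(S).
\end{equation}
In particular, $p_t(S_t)>0$ almost surely. Everything below remains valid if the current state $x_t$ is also included in $\hist_t$.

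\medskip\noindent{\bfseries The count-based formula.}
When spreads are independent of $\theta$ and of the labels, the posterior is proportional to the prior times one factor per past item. A verified item with label $y$ contributes $L_\vartheta(i\mid y)$, and an unverified item contributes the denominator of~\eqref{eq:index}. The formula in Section~4.2 of~\cite{source} keeps only the factors of the first kind, which depend on four counts per user. We call the resulting algorithm \counts. The omitted factors matter, because items are chosen for verification on the basis of their flags.

\subsection{Analysis}
We first show that the theorem cannot hold for \counts. The proof of Theorem~\ref{thm:main} does not depend on this result.

\begin{proposition}\label{prop:counts}
There is an instance with $M=2$, $k=1$ and independent uniform priors in which $\E[\Regret(T,\counts)]\ge T/4096$ for every $T$.
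\end{proposition}

\begin{proof}
Let the labels be independent with $\omega=1/2$. At each decision, item~1 has value $3$ and has been seen by one fixed user $u$. Item~2 has value $4$ and has been seen by nobody. Later exposures involve other users only. Put $a=\theta_{u,f}$ and $b=1-\theta_{u,\bar f}$. The quantity~\eqref{eq:index} equals $2$ for item~2. For item~1 it equals $3a/(a+b)$ if $u$ flags, and $3(1-a)/(2-a-b)$ otherwise.

Condition on $\theta$, and suppose that $a\ge 3/4$ and $1/8\le b\le 1/4$. The two values for item~1 are then at least $9/4$ and at most $3/4$, respectively. So \opt selects item~1 exactly when it is flagged, and each \emph{mistake} (a different selection) costs at least $1/4$ in expectation.

Let $n^+$ and $n^-$ be the current numbers of verified, genuine items that $u$ did and did not flag. \counts draws $\tilde a\in[0,1]$, and draws $\tilde b$ with density proportional to $\tilde b^{\,n^+}(1-\tilde b)^{n^-}$. It selects a flagged item~1 only if $\tilde a\ge2\tilde b$, which forces $\tilde b\le1/2$. When $n^+\ge n^-$, this has probability at most $1/2$.

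Consider the epochs in which item~1 is genuine and flagged. Their expected number is $bT/2\ge T/16$, and they are of three kinds.
\begin{itemize}
\item Item~1 is not selected. These epochs are mistakes; let there be $m$ of them.
\item Item~1 is selected while $n^+\ge n^-$. By the previous paragraph, the expected number of these is at most $\E[m]$.
\item Item~1 is selected while $n^+<n^-$. Each such epoch increases $n^+$, so their number is at most the final value $n$ of $n^-$.
\end{itemize}
Hence $T/16\le2\,\E[m+n]$. Every increase of $n^-$ is also a mistake, distinct from the first $m$. The conditional regret is therefore at least $\E[m+n]/4\ge T/128$. The assumed range of $(a,b)$ has prior probability $1/32$. For all other $\theta$ the conditional regret is nonnegative, since \opt maximizes expected utility given $\theta$ and the state.
\end{proof}

We now prove the main theorem.

\begin{theorem}\label{thm:main}
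For every prior and every $T\ge1$,
\[
\E[\Regret(T,\algo)]\le B\sqrt{2M'T\log N}\le B\sqrt{2CM'T\log M'}.
\]
\end{theorem}

\begin{proof}
Define the loss $\ell_t(S)=1-r_t(S)/B\in[0,1]$ and fix $\eta>0$. For each fixed policy $\sigma\in\Sigma$, let
\[
z_t(\sigma)=\one_{\{\sigma(x_t)=S_t\}}\frac{\ell_t(S_t)}{p_t(S_t)},
\qquad
h_t(\sigma)=\E\big[1-e^{-\eta z_t(\sigma)}\mid\hist_t\big],
\qquad
G(\sigma)=\sum_{t=1}^T\big(h_t(\sigma)-\eta z_t(\sigma)\big).
\]
We evaluate these functions at the random policy $\sigma^*$.

\smallskip\noindent\emph{Step 1: the score $G(\sigma^*)$ is small.}
The variable $z_t(\sigma)$ is determined by $\hist_{t+1}$, and
$\E[e^{h_t(\sigma)-\eta z_t(\sigma)}\mid\hist_t]=e^{h_t(\sigma)}(1-h_t(\sigma))\le1$.
Applying this for $t=T,\dots,1$ gives $\E[e^{G(\sigma)}]\le1$ for each fixed $\sigma$. By Jensen's inequality,
\begin{equation}\label{eq:one}
\E[G(\sigma^*)]\le\log\E\big[e^{G(\sigma^*)}\big]\le\log\sum_{\sigma\in\Sigma}\E\big[e^{G(\sigma)}\big]\le\log N.
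\end{equation}

\noindent\emph{Step 2: $z_t(\sigma^*)$ measures the loss of \opt.}
Averaging over $S_t$ by~\eqref{eq:match} cancels the denominator:
\begin{equation}\label{eq:two}
\E[z_t(\sigma^*)]=\E\big[\one_{\{p_t(S_t^*)>0\}}\,\ell_t(S_t^*)\big]\le\E[\ell_t(S_t^*)].
\end{equation}

\noindent\emph{Step 3: $h_t(\sigma^*)$ measures the loss of \algo.}
Given $\hist_t$, the function $h_t$ is fixed and $\sigma^*$ has distribution $\pi_t$. The policies with $\sigma(x_t)=S_t$ have total $\pi_t$-weight $p_t(S_t)$, and $z_t$ vanishes on the others. Thus
\begin{equation}\label{eq:three}
\begin{aligned}
\E[h_t(\sigma^*)]
&=\E\Big[\sum_{\sigma\in\Sigma}\pi_t(\sigma)\big(1-e^{-\eta z_t(\sigma)}\big)\Big]
=\E\Big[p_t(S_t)\big(1-e^{-\eta\ell_t(S_t)/p_t(S_t)}\big)\Big]\\
&\ge\eta\,\E[\ell_t(S_t)]-\frac{\eta^2M'}{2}.
\end{aligned}
\end{equation}
The inequality uses $1-e^{-v}\ge v-v^2/2$ for $v\ge0$, together with $\ell_t\le1$ and $\E[1/p_t(S_t)]\le M'$. The last bound holds by~\eqref{eq:match}, since each of the $M'$ sets contributes at most $1$.

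\smallskip
Substituting \eqref{eq:two} and \eqref{eq:three} into \eqref{eq:one} gives
\[
\frac{\E[\Regret(T,\algo)]}{B}=\sum_{t=1}^T\E\big[\ell_t(S_t)-\ell_t(S_t^*)\big]\le\frac{\log N}{\eta}+\frac{\eta M'T}{2}.
\]
The infimum over $\eta>0$ is $\sqrt{2M'T\log N}$, and $\log N\le C\log M'$.
\end{proof}

For $B=1$, Theorem~\ref{thm:main} implies the bound $\mathcal{O}(C\sqrt{M'T\log(CM'T)})$ of~\cite{source} with a factor $\sqrt C$ to spare. If $C$ counts all conceivable patterns of exposures and flags, the spare factor also absorbs unnormalized utilities. Indeed, for $|U|\ge2$ we then have $C\ge3^{M(|U|-1)}$, and we can take $B=k|U|\le2\sqrt C$.

As noted in~\cite{source}, $C$ may be exponentially large. Our bound depends on it only through $N$, so a better count of the policies gives a better guarantee.

\begin{corollary}\label{cor:log}
$\E[\Regret(T,\algo)]\le2B\sqrt{M'|U|\,T\log(16e\,CM^2|U|)}$.
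\end{corollary}

\begin{proof}
We use Warren's bound~\cite{warren}, in the form given in~\cite{goldberg}: if $m\ge n$, then $m$ real polynomials of degree at most $d$ in $n$ variables realize at most $(8edm/n)^n$ sign vectors in $\{-,0,+\}^m$.

In a given state, write~\eqref{eq:index} as $\nu_i/\delta_i$, where $\nu_i$ and $\delta_i$ are polynomials in $\vartheta$ of degree at most $|U|$. The output of \topx is determined by the signs of all $\nu_i$, $\delta_i$ and $\nu_i\delta_j-\nu_j\delta_i$ for $i<j$. Over all states there are at most $2CM^2$ such polynomials. Pad the list to length $m=2CM^2|U|$ and take $n=d=2|U|$. This gives $N\le(16e\,CM^2|U|)^{2|U|}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusions}

The regret bound for \algo follows from one exponential moment and two averages, one over the selected set and one over the optimal policy. The argument uses only that selections match the posterior and that the utility of the selected set is observed. The first requirement cannot simply be dropped, as discarding the flags on unverified news can make the regret linear. It would be useful to find an update that is as cheap as counting and still satisfies Theorem~\ref{thm:main}.

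\begin{thebibliography}{99}\small

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32(1), 2002.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{foster} D.~J. Foster and A.~Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

\bibitem{goldberg} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.

\bibitem{goo} T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

\bibitem{jaksch} T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR} 11, 2010.

\bibitem{lattimore} T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019. arXiv:1902.00470.

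\bibitem{neu} G.~Neu, J.~Olkhovskaya, M.~Papini and L.~Schwartz. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. \emph{NeurIPS}, 2022. arXiv:2205.13924.

\bibitem{osband} I.~Osband, D.~Russo and B.~Van Roy. (More) efficient reinforcement learning via posterior sampling. \emph{NIPS}, 2013. arXiv:1306.0940.

\bibitem{phan} M.~Phan, Y.~Abbasi-Yadkori and J.~Domke. Thompson sampling with approximate inference. arXiv:1908.04970, 2019.

\bibitem{rvr14} D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research} 39(4), 2014.

\bibitem{rvr16} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR} 17, 2016.

\bibitem{russozou} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.

\bibitem{thompson} W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25, 1933.

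\bibitem{source} S.~Tschiatschek, A.~Singla, M.~Gomez Rodriguez, A.~Merchant and A.~Krause. Fake news detection in social networks via crowd signals. \emph{WWW '18 Companion}, 2018. arXiv:1711.09025.

\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS} 133, 1968.

\bibitem{zhang} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. arXiv:2110.00871, 2021.

\bibitem{zimmert} J.~Zimmert and T.~Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. \emph{NeurIPS}, 2019. arXiv:1905.11817.

\end{thebibliography}

\end{document}
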